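# A Short Proof of Non-Degeneracy for Dynamic Influence Sketches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the non-degeneracy theorem of Ohsaka, Akiba, Yoshida, and Kawarabayashi. It states that, after any fixed sequence of graph updates, their influence index has exactly the distribution of an index built from scratch. The proof consists of one lemma about a single sketch and one conditioning step. It covers all five update operations and every weight threshold determined by the graph, and it closes a gap in the original argument.

The two accuracy guarantees originally deduced from the theorem are false as printed, for reasons unrelated to updates. We derive corrected forms from one tail bound. Influence estimation has additive error $\epsilon n$, rather than $\epsilon$. Influence maximization with $k$ seeds has ratio $1-1/e-\epsilon$ at a threshold of order $k\epsilon^{-2}(n+m)\log n$, so the original order of threshold suffices when $k\le 1/\epsilon$.

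## 1. INTRODUCTION

A standard way to measure influence in a social network is to sample *sketches*, each recording the vertices that would influence one random target [1]. Sampling is expensive, and networks change. Ohsaka *et al.* [8] therefore designed an index that repairs its sketches when a vertex or edge is added or deleted, or when a propagation probability changes.

### 1.1 Non-degeneracy

The main theorem of that work [8, Theorem 5.8] says that repairs introduce no bias. For every fixed sequence of updates ending at a graph $G$,
$$\mathcal I_W^{\mathrm{dyn}}(G)=\mathcal I_W(G),$$
where the two sides are the distributions of the maintained index and of a newly built one.

The difficulty is that the number of sketches is random. Sampling stops when their total weight reaches a threshold $W$, so the length of the index is correlated with its contents. An update may change the contents, the weights, and the threshold at once.

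### 1.2 Influence queries

Non-degeneracy transfers every guarantee for the static index to the dynamic one. Theorems 5.9 and 5.10 of [8] are obtained in this way, but the static statements they import are incorrect. For influence maximization this is already known [10, 14]. We prove the non-degeneracy theorem at full strength, and these two corollaries in corrected form.

### 1.3 Our solution

We read the updated index from left to right. Position $i$ receives a repaired sketch if the old index reached that position, and a new sketch otherwise. *The earlier positions alone decide which case occurs, and both cases give the same distribution.* The sketches we read are therefore independent random sketches of the new graph, just as in a construction from scratch. We never need to describe the distribution of the index in the middle of an update.

This paper contains the following.

- We prove non-degeneracy for all fixed update sequences, using no external result (Section 5.1).
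- We give short proofs of the corrected query guarantees, and counterexamples to the printed ones (Sections 5.2 and 5.3).
- We show that the same proof covers the space-saving variant in which edge randomness is read from a fixed table (Section 6).

Section 2 reviews earlier work. Sections 3 and 4 define the model and the index. Sections 5 and 6 contain the proofs, and Section 7 concludes.

## 2. RELATED WORK

### 2.1 Influence analysis in static networks

Kempe *et al.* [5] formulated influence maximization and applied the greedy analysis of Nemhauser *et al.* [6]. Borgs *et al.* [1] introduced reverse sampling up to a work threshold. Their conference version claimed a threshold independent of the number $k$ of seeds, whereas the revised version uses $\Theta(k\epsilon^{-2}(n+m)\log n)$. Seddighin [10] showed that their algorithm fails with a nearly linear threshold. He and Zhang [16] obtained nearly linear time for all $k$ with different algorithms.

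The bounds in Section 5.2 are essentially those of the revised [1]. That analysis first confines the number of sketches to an interval and then applies Chernoff bounds at both ends. We instead put the weight and the error into one exponential supermartingale. This type of argument goes back to Wald [13]. Related tools are the stopping rule of Dagum *et al.* [3] and the martingale analysis of Tang *et al.* [11], in which Chen [2] identified and repaired a stopping-time issue.

### 2.2 Influence analysis in dynamic networks

The closest work is the original proof [8, Section 5.1]. It introduces *valid* distributions of pair sequences and tuple sequences. Five lemmas, two with omitted proofs, state that the operations preserve validity. A sixth states that adjusting the length turns any valid distribution into the static one, and this step has a gap (Remark 5.3). From that proof we keep the induction on updates, the description of the static index as a prefix of an independent sequence, and the observation that targets stay uniform. We dispense with validity and its six lemmas. We know of no other proof of the theorem. Ohsaka's thesis [7] also treats dynamic networks, but we have not compared its text.

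Yang *et al.* [15] independently maintained reverse samples under edge weight updates and proved unbiasedness, treating the sample size separately. Later, Yang *et al.* [14] pointed out that the threshold in [8] rests on the uncorrected version of [1]. Peng [9] studied growing networks and separated stopping from estimation by keeping two collections of samples.

Our ingredients are classical. The rule for vertex additions is reservoir sampling [12]. The fact that a choice based only on the past cannot bias the next independent sample is the idea behind Doob's optional skipping theorem [4].

## 3. PRELIMINARIES

### 3.1 Notations

A graph $G=(V,E,p)$ has $n$ vertices, $m$ directed edges, and a probability $p_e\in[0,1]$ on each edge. The in-degree of $v$ is $d^-(v)$. An *activation function* is a map $x:E\to[0,1)$, and an edge $e$ is *active* if $x(e)<p_e$. We call $x$ *uniform* if its values are independent and uniformly distributed.

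### 3.2 Influence estimation and influence maximization

We use the independent cascade model in its live-edge form [5]. The *influence spread* $\sigma(S)$ of $S\subseteq V$ is the expected number of vertices reachable from $S$ along active edges, for uniform $x$. Influence estimation asks for $\sigma(S)$. Influence maximization asks for a set of size $k$ attaining $\mathrm{OPT}_k=\max_{|S|=k}\sigma(S)$.

## 4. THE INDEXING METHOD

This section restates the method of [8].

### 4.1 Index structure and construction

A *sketch* of $G$ is a triple $s=(z,x,H)$. Here $z\in V$ is the *target* and $x$ is an activation function. The subgraph $H$ consists of the vertices that reach $z$ along active edges, together with the active edges entering them. The *weight* of $s$ is
$$w_G(s)=\sum_{v\in V(H)}\bigl(1+d^-(v)\bigr)\in[1,n+m].$$
In a *random sketch* of $G$, the target and the activation function are independent and uniform.

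The threshold $W=W(G)$ may be any nonnegative function of the graph that vanishes when there are no vertices. The choice in [8] is $\Theta(\epsilon^{-3}(n+m)\log n)$. We write
$$\mathrm{cut}_G(s_1,s_2,\dots)$$
for the shortest prefix whose total weight is at least $W(G)$. The static construction applies $\mathrm{cut}_G$ to a sequence of independent random sketches of $G$. Its output distribution is $\mathcal I_W(G)$.

### 4.2 Supporting queries

For an index $(s_1,\dots,s_N)$, the estimation query returns
$$\hat\sigma(S)=\frac nN\,\bigl|\{i\le N: S\cap V(H_i)\ne\emptyset\}\bigr|.$$
The maximization query starts from the empty set and, $k$ times, adds a new vertex that increases $\hat\sigma$ the most.

### 4.3 Supporting dynamic update operations

An update turns $G$ into $G'$ by adding an isolated vertex, deleting a vertex with its edges, adding an edge, deleting an edge, or changing one probability. If $G'$ has no vertices, the index is emptied. Otherwise there are two steps, both using new random choices.

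**Repair.** Each stored sketch $s=(z,x,H)$ is replaced by $U(s)$, defined as follows, with independent choices for different sketches.

- *Activation function.* Surviving edges keep their values. A new edge receives a uniform value.
- *Target.* If a vertex $v$ is added, it becomes the target with probability $1/(n+1)$. If the target is deleted, a new one is drawn uniformly from the remaining vertices. Otherwise the target stays.
- *Subgraph.* If the target changed, or a part of $H$ was deleted or became inactive, then $H$ is recomputed by reverse breadth-first search. If an edge $uv$ with $v\in V(H)$ became active, it is added and the search is continued from $u$. Otherwise $H$ stays.

**Adjust.** Independent random sketches of $G'$ are appended until the total weight, measured in $G'$, is at least $W(G')$. Sketches are then removed from the end for as long as this remains true.

An implementation may postpone drawing an activation value until it is first read. This does not affect any distribution.

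Fix a sequence of updates ending at $G$. It may start from the empty graph, or from any graph with a statically built index. The distribution of the final index is $\mathcal I_W^{\mathrm{dyn}}(G)$. As in [8], the sequence does not depend on the random choices of the index.

## 5. THEORETICAL ANALYSIS

We first prove non-degeneracy and then turn to the accuracy of queries.

### 5.1 Correctness

LEMMA 5.1. *Let an update turn $G$ into $G'$, both having at least one vertex. If $s$ is a random sketch of $G$, then $U(s)$ is a random sketch of $G'$.*

PROOF. The new activation function is uniform and independent of the new target, since the two are updated separately. An edge operation leaves the target unchanged. After a vertex addition, each old vertex is the target with probability $\frac1n\cdot\frac n{n+1}=\frac1{n+1}$, as is the new vertex. After a vertex deletion, each remaining vertex is the target with probability $\frac1n+\frac1n\cdot\frac1{n-1}=\frac1{n-1}$.

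The subgraph is correct if it was recomputed. If not, its old vertices still reach $z$. Any active path to $z$ from another vertex must enter $V(H)$ through the newly active edge $uv$, so the search from $u$ supplies exactly what is missing. □

THEOREM 5.2 (NON-DEGENERACY). *For every threshold function $W$ and every fixed sequence of updates ending at $G$, we have $\mathcal I_W^{\mathrm{dyn}}(G)=\mathcal I_W(G)$.*

PROOF. By induction, it suffices to show that one update from $G$ to $G'$ turns $\mathcal I_W(G)$ into $\mathcal I_W(G')$. This is immediate if $G'$ has no vertices. If $G$ has none, Adjust is the static construction.

Otherwise, write the old index as $\mathrm{cut}_G(s_1,s_2,\dots)$, where the $s_i$ are independent random sketches of $G$. For each $i$, draw in advance the repair $U(s_i)$ and an independent random sketch $f_i$ of $G'$, which Adjust uses if it has to fill position $i$. The triples $(s_i,U(s_i),f_i)$ are independent. Put
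$$
t_i=\begin{cases}
U(s_i)&\text{if } \sum_{j<i}w_G(s_j)<W(G),\\[2pt]
f_i&\text{otherwise.}
\end{cases}\tag{1}
$$
The first case holds exactly when the old index has an $i$-th sketch. Hence the new index is $\mathrm{cut}_{G'}(t_1,t_2,\dots)$.

Condition on the first $i-1$ triples. This fixes $t_1,\dots,t_{i-1}$ and the case in (1), and leaves the distribution of the $i$-th triple unchanged. In either case $t_i$ is a random sketch of $G'$, by Lemma 5.1 or by definition. Thus $t_1,t_2,\dots$ are independent random sketches of $G'$, and the new index has distribution $\mathcal I_W(G')$. □

This completes the proof of the main theorem.

REMARK 5.3. In [8], a distribution is valid if it arises by taking a prefix, of arbitrary length, of a sequence of independent random sketches. Lemma 5.1 of [8] asserts that Adjust turns every valid distribution into $\mathcal I_W(G)$. For the index itself to be valid, the length must be allowed to depend on the sketches, and then the assertion fails. Take two isolated vertices $a,b$ and any $W>0$. Keep the first sketch if its target is $a$, and keep nothing otherwise. After Adjust, the first target is $a$ with probability $3/4$. In (1) this cannot happen, because the decision to use $s_i$ does not look at $s_i$.

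### 5.2 Solution accuracy

Throughout this subsection, $n\ge2$, $0<\epsilon\le1$, $W>0$, and the index results from a fixed sequence of updates. We use the optional stopping theorem in its elementary form: a nonnegative supermartingale with $M_0=1$ satisfies $\mathbb E M_N\le1$ for every bounded stopping time $N$.

LEMMA 5.4. *Fix $S\subseteq V$ and $\tau\ge\max\{\sigma(S),\mathrm{OPT}_1\}$. Then*
$$\Pr\bigl[|\hat\sigma(S)-\sigma(S)|\ge\epsilon\tau\bigr]\le2\exp\Bigl(-\frac{\epsilon^2W}{16(n+m)}\Bigr).$$

PROOF. By Theorem 5.2, we may take the index to be $\mathrm{cut}_G(s_1,s_2,\dots)$ for independent random sketches $s_i$. Its length $N$ is a stopping time, and $N\le\lceil W\rceil$.

Let $X_i$ indicate that $S$ meets $H_i$. Let $Y_i=w_G(s_i)/(n+m)\in[0,1]$ and $\theta=\tau/n$. The set $S$ meets $H_i$ exactly when it reaches the uniform target $z_i$. Applying this to $S$ and to single vertices gives
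$$\mathbb EX_i=\frac{\sigma(S)}n\le\theta,\qquad \mathbb EY_i=\sum_{v\in V}\frac{1+d^-(v)}{n+m}\cdot\frac{\sigma(\{v\})}n\le\theta.$$
Fix a sign, let $\lambda=\epsilon/4$, and put
$$D_i=\pm\lambda(X_i-\mathbb EX_i)+\lambda^2Y_i.$$
Then $|D_i|\le1$, $\mathbb ED_i\le\lambda^2\theta$, and $\mathbb ED_i^2\le2\lambda^2\theta+2\lambda^4\theta\le3\lambda^2\theta$. Since $e^d\le1+d+d^2$ for $|d|\le1$, we get
$$\mathbb Ee^{D_i}\le1+4\lambda^2\theta\le e^{\lambda\epsilon\theta}.$$
Therefore $M_t=\exp\sum_{i\le t}(D_i-\lambda\epsilon\theta)$ is a supermartingale, and $\mathbb EM_N\le1$.

If $\pm(\hat\sigma(S)-\sigma(S))\ge\epsilon\tau$, then $\pm\sum_{i\le N}(X_i-\mathbb EX_i)\ge N\epsilon\theta$, and so
$$\ln M_N\ge\lambda^2\sum_{i\le N}Y_i\ge\frac{\lambda^2W}{n+m}.$$
Apply Markov's inequality to $M_N$ and add the bounds for the two signs. □

THEOREM 5.5. *Suppose that $W\ge16\epsilon^{-2}(n+m)\ln(2n)$. For each fixed $S\subseteq V$, with probability at least $1-1/n$,*
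$$|\hat\sigma(S)-\sigma(S)|\le\epsilon\max\{\sigma(S),\mathrm{OPT}_1\}\le\epsilon n.$$

PROOF. Take $\tau=\max\{\sigma(S),\mathrm{OPT}_1\}$ in Lemma 5.4. □

THEOREM 5.6. *Suppose that $1\le k\le n$ and $W\ge64\epsilon^{-2}(n+m)\ln\bigl(2n\binom nk\bigr)$. With probability at least $1-1/n$, the maximization query returns a set $S$ with $\sigma(S)\ge(1-1/e-\epsilon)\mathrm{OPT}_k$.*

PROOF. Apply Lemma 5.4 with $\epsilon/2$ and $\tau=\mathrm{OPT}_k$, and take a union bound. With probability at least $1-1/n$, every set of size $k$ is estimated to within $\epsilon\tau/2$.

Let $S^*$ be optimal. At each greedy step, some vertex of $S^*$ lies in at least a $1/k$ fraction of the sketches met by $S^*$ but not by the current set. The step therefore gains at least $1/k$ of the current gap to $\hat\sigma(S^*)$. After $k$ steps, $\hat\sigma(S)\ge(1-1/e)\hat\sigma(S^*)$. Hence
$$\sigma(S)\ge(1-1/e)(\tau-\epsilon\tau/2)-\epsilon\tau/2\ge(1-1/e-\epsilon)\tau.\qquad\square$$

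The threshold $W=192\epsilon^{-3}(n+m)\ln n$ has the order used in [8]. Since $\ln\bigl(2n\binom nk\bigr)\le(k+2)\ln n$, it always suffices for Theorem 5.5, and it suffices for Theorem 5.6 when $k\le1/\epsilon$.

### 5.3 Why the corrections are needed

Theorem 5.9 of [8] claims additive error $\epsilon$, presumably intended for the normalized spread $\sigma(S)/n$. Theorem 5.10 of [8] places no restriction on $k$. Neither holds as printed. The failure in part (b) below was established by Seddighin [10], and we include an example only to keep the paper self-contained.

PROPOSITION 5.7. *Fix $\epsilon>0$, and let $W=\Theta((n+m)\log n)$ with arbitrary constants. There are arbitrarily large instances on which, with probability $1-o(1)$, (a) the estimation error exceeds $\epsilon$. There are also arbitrarily large instances on which, with probability $1-o(1)$, (b) the maximization query returns a set of spread $o(\mathrm{OPT}_k)$.*

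PROOF. (a) Take an edgeless graph with $n$ even, and let $|S|=n/2$. Then $N=\lceil W\rceil$ and $\hat\sigma(S)=nB/N$, where $B$ is binomial with parameters $N$ and $1/2$. An error of at most $\epsilon$ confines $B$ to $O(\log n)$ values, each of probability $O(N^{-1/2})$.

(b) Let $q$ be a large integer, $n=q^{10}$, and $k=q^3$. Take the disjoint union of a complete digraph on $q^5$ vertices, $k$ outward stars with $k$ vertices each, and isolated vertices. Set every probability to $1$. Then $m\le2n$ and $\mathrm{OPT}_k\ge q^6$.

A sketch with its target in the clique has weight $n$. Sampling therefore stops no later than the $r$-th such sketch, where $r=\lceil W/n\rceil=O(\log q)$. A target is $q$ times as likely to lie in a star as in the clique, so the expected number of star targets in the index is at most $rq$. By Markov's inequality, the index meets at most $q^2$ stars with probability $1-o(1)$.

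With probability at least $1-k(q^5+q^6+k)/n=1-o(1)$, the first $k$ targets are distinct isolated vertices. Their sketches all belong to the index, since $W\ge k$. Every greedy step then has positive gain, so it selects a vertex that appears in the index. When both events hold, the output has spread at most $q^5+q^2k+k\le3q^5$. □

## 6. COUNTER-BASED RANDOM NUMBER GENERATORS

To save space, [8, Section 6.3] computes $x_i(uv)$ from the pair $(i,uv)$ with a pseudorandom generator. A position that is discarded and later refilled then recovers its old activation values, so the appended sketch is no longer independent of the past. Our proof covers this variant too.

THEOREM 6.1. *Fix a sequence of updates and an arbitrary table of values $x_i(uv)\in[0,1)$, indexed by positions and possible edges. Suppose that the sketch at position $i$ always uses row $i$, while targets are drawn and repaired with independent randomness as in Section 4. Then the dynamic index has the same distribution as the static index built with that table.*

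PROOF. At position $i$, let "random sketch" mean a sketch with a uniform target and with row $i$ as its activation function. A repair preserves the row, and the arguments for the target and subgraph in Lemma 5.1 are unchanged. The proof of Theorem 5.2 needs only that $U(s_i)$ and $f_i$ both have the distribution prescribed for position $i$, so it applies word for word. □

If the table entries are independent and uniform, averaging over the table gives $\mathcal I_W(G)$. The guarantees of Section 5.2 then hold for this variant as well.

## 7. CONCLUSIONS

For fixed update sequences, the non-degeneracy of the index of Ohsaka *et al.* follows from two facts. A repaired random sketch is a random sketch of the new graph, and whether a position is occupied depends only on the positions before it. The same facts handle activation values read from a fixed table. One further tail bound gives the corrected query guarantees: additive error $\epsilon n$ for estimation, and ratio $1-1/e-\epsilon$ for maximization with a threshold that grows with $k$.
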